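\documentclass{article}
\usepackage{fullpage}
\usepackage[numbers,compress]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\soteriafl}{{\sf SoteriaFL}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
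\newcommand{\vz}{\bm{z}}
\newcommand{\vxi}{\bm{\xi}}

\title{\bf \textsf{SoteriaFL} Revisited: A Short Proof of the Unified Guarantee for Private Federated Learning with Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning systems must limit both what clients reveal and how much they transmit. The \soteriafl framework of Li, Zhao, Li and Chi addresses the two requirements together, and its main theorem bounds privacy, utility and communication for a general family of gradient estimators. In this paper, we give a short and self-contained proof of that theorem from two lemmas. For privacy, a pointwise estimate of the privacy loss replaces the quoted analysis of the subsampled Gaussian mechanism, and works at every sampling rate. For utility, we show that the squared norms of the transmitted messages telescope, after which one substitution gives the original bound with the original stepsizes and constants. The privacy claim as originally printed is false when $\epsilon$ is much larger than $\log(1/\delta)$. We prove it unchanged for $\epsilon=O(\log(1/\delta))$, and with a necessary correction to the noise variance otherwise.
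\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model $\vx\in\R^d$ on data that remain with $n$ clients. If client $i$ holds the samples $D_i=\{d_{i,j}\}_{j=1}^m$ and $f_{i,j}$ is the possibly nonconvex loss on $d_{i,j}$, the task is
\begin{equation}\label{eq:prob}
\min_{\vx\in\R^d}\Big\{f(\vx):=\frac1n\sum_{i=1}^n f_i(\vx)\Big\},\qquad f_i(\vx):=\frac1m\sum_{j=1}^m f_{i,j}(\vx).
\end{equation}
\citet{li2022} proposed \soteriafl for this problem. Each client adds Gaussian noise to a gradient estimate, subtracts a reference vector, and sends a compressed version of the difference. Their main result \citep[Theorem 3]{li2022}, which incorporates the privacy guarantee \citep[Theorem 2]{li2022}, treats the GD, SGD, SVRG and SAGA estimators at once.

\subsection{Motivation: where the work lies}

The existing proof has two largely separate parts.

\paragraph{Privacy analysis.}
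The argument in \citep{li2022} splits the noise between the sampled and unsampled terms of the estimator, and quotes a moment bound for each. The difficult one is the bound of \citet[Lemma 3]{abadi2016} for the subsampled Gaussian mechanism, which is proved by a series expansion and requires a small sampling rate $q$. Later treatments include those of \citet{bun2018} and \citet[Section 6]{steinke2022}. The closed-form bound of \citet{mironov2019}, for $q\le1/5$, is obtained by reducing to one dimension, comparing the two directions of the divergence, splitting an integral, and distinguishing three cases. For datasets that differ by the replacement of a sample, as they do here, \citet{birrell2024} expand in $q$ and bound the remainder. These works seek constants good enough for practical accounting, whereas the theorem of \citep{li2022} asks only for absolute constants.

\paragraph{Utility analysis.}
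Shifted compression originates in {\sf DIANA} \citep{mishchenko2019,horvath2019}, and nonconvex analyses also appear in \citep{li2020,stich2020}. In this tradition, the proof in \citep{li2022} derives one estimate for the server's direction and another for the error of the shifts. It inserts both into a three-term potential, and then verifies an inequality for each of the four resulting coefficients. The same stepsize condition and initial potential reappear in the recent work of \citet{fenoglio2026}.

\begin{table}[t]
\caption{Ingredients of the two proofs. Here $q$ is the probability that a sample enters a minibatch.}
\label{tab:compare}
\vspace{1mm}
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{0.19\textwidth}|p{0.38\textwidth}|p{0.32\textwidth}|}
\hline
\bf Step & \bf \citet{li2022} & \bf This paper\\\hline
Privacy, one round & noise splitting and two quoted moment bounds; small $q$ & one pointwise estimate, proved here; every $q\in(0,1]$\\\hline
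Privacy, all rounds & composition lemma, data processing for R\'enyi divergence, quoted tail bound & iterated integration and Markov's inequality\\\hline
Utility & three lemmas; a potential with four coefficients to control & one telescoping lemma and one substitution\\\hline
\end{tabular}
\end{table}

\paragraph{Goal.} This leads us to ask:
\begin{center}
\emph{Is there a short proof of the whole theorem that quotes neither a privacy bound nor a convergence bound?}
\end{center}

\subsection{Our contributions}

We give such a proof, and compare it with the original in Table~\ref{tab:compare}.

\begin{enumerate}
\item We prove the privacy guarantee (Theorem~\ref{thm:privacy}) by bounding the absolute value of the privacy loss with a single Gaussian-tailed variable (Lemma~\ref{lem:moment}). The argument has no series expansion, no splitting of the noise or of an integral, and no cases. It includes full gradients ($q=1$), and it accounts for the dependence of the SAGA table on earlier, unreleased minibatches.

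\item We prove the utility and communication guarantee (Theorem~\ref{thm:utility}) by tracking the squared norms of the messages (Lemma~\ref{lem:message}). This one quantity drives the shifts and also bounds the variance at the server. Hence the compression error, the estimator variance and the privacy noise each enter the proof once.

\item We show that the noise variance printed in \citep{li2022} is insufficient for large $\epsilon$ (Proposition~\ref{prop:necessary}), an instance of a known limitation of the Gaussian mechanism \citep{balle2018,zhao2019}. Replacing $\log(1/\delta)$ by $\max\{\log(1/\delta),\epsilon/2\}$ repairs the statement.
\end{enumerate}

Several ingredients are borrowed. Composing moments of the privacy loss is the method of \citep{abadi2016,bun2016}, and removing mixtures by convexity is standard \citep{mironov2019}. That the mean privacy loss is of second order goes back to \citet{dwork2010}, and one of our scalar inequalities is Hoeffding's lemma \citep{hoeffding1963}. The weighted Young inequality in Lemma~\ref{lem:message} is the one used in \citep[Lemma 7]{li2022}. We derive each of these where it is needed.

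\section{Preliminaries}

We write $\n{\cdot}$ for the Euclidean norm and $\E_t$ for expectation given everything before round $t$. Throughout, $f^*:=\inf f>-\infty$. The definitions and assumptions follow \citep{li2022}.

\paragraph{Compression operator.} Compressors are unbiased and have bounded relative variance.

\begin{definition}[Compression operator]\label{def:comp}
An $\omega$-compression operator is a random map $\gC:\R^d\to\R^d$ with $\E\,\gC(\vx)=\vx$ and $\E\ns{\gC(\vx)-\vx}\le\omega\ns{\vx}$ for every $\vx$. In particular, $\E\ns{\gC(\vx)}\le(1+\omega)\ns{\vx}$.
\end{definition}

\paragraph{Local differential privacy.} The \emph{transcript} is the list of all messages sent by all clients. It determines everything the server computes.

\begin{definition}[Local differential privacy (LDP)]
An algorithm is $(\epsilon,\delta)$-LDP if, whenever one sample of one client is replaced, the laws $P$ and $P'$ of the transcript before and after the replacement satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.
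\end{definition}

\paragraph{Assumption about the functions.} Only smoothness is required.

\begin{assumption}[Smoothness]\label{ass:smooth}
Every $\nabla f_{i,j}$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\section{\soteriafl and Its Unified Guarantee}

\subsection{The \soteriafl framework}

Algorithm~\ref{alg:soteria} recalls the method. Its inputs are fixed in advance, and so are the same for neighboring datasets.

\begin{algorithm}[ht]
\caption{\soteriafl \citep{li2022}}
\label{alg:soteria}
\begin{algorithmic}[1]
\REQUIRE $\vx^0$, stepsizes $\eta,\gamma>0$, variance $\sigma_p^2>0$, number of rounds $T$, shifts $\vs_i^0=\bm0$
\FOR{$t=0,\dots,T-1$}
\FOR{each client $i$ in parallel}
\STATE Form an estimator $\tilde\vg_i^t$ and draw $\vxi_i^t\sim\gN(\bm0,\sigma_p^2\bm I)$
\STATE Send $\vv_i^t=\gC_i^t(\tilde\vg_i^t+\vxi_i^t-\vs_i^t)$ and set $\vs_i^{t+1}=\vs_i^t+\gamma\vv_i^t$
\ENDFOR
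\STATE The server sets $\vv^t=\frac1n\sum_{i=1}^n(\vs_i^t+\vv_i^t)$ and $\vx^{t+1}=\vx^t-\eta\vv^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in the proofs of \citep{li2022}, each sample enters each minibatch independently with probability $q:=b/m\in(0,1]$. Let $X_{i,j}^t$ indicate that $d_{i,j}$ is chosen in round $t$. These indicators, the noise vectors, the compressors and any auxiliary coins are mutually independent, and their laws do not depend on the data.

\subsection{Generic assumption and unified theory}

\begin{assumption}[Gradient estimator; {\citep[Assumption 3]{li2022}}]\label{ass:est}
We have $\E_t\tilde\vg_i^t=\nabla f_i(\vx^t)$. For constants $G_A,G_B,C_1,\dots,C_4\ge0$ and $\theta>0$, and a random sequence $\Delta^t\ge0$ with $\Delta^0$ deterministic,
\begin{subequations}
\begin{align}
&\tilde\vg_i^t=\frac1b\sum_{j=1}^mX_{i,j}^t\varphi_{i,j}^t+\frac1m\sum_{j=1}^m\psi_{i,j}^t,\qquad\n{\varphi_{i,j}^t}\le G_A,\quad\n{\psi_{i,j}^t}\le G_B,\label{eq:decomp}\\
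&\frac1n\sum_{i=1}^n\E_t\ns{\tilde\vg_i^t-\nabla f_i(\vx^t)}\le C_1\Delta^t+C_2,\label{eq:var}\\
&\E_t\Delta^{t+1}\le(1-\theta)\Delta^t+C_3\ns{\nabla f(\vx^t)}+C_4\E_t\ns{\vx^{t+1}-\vx^t}.\label{eq:Delta}
\end{align}
\end{subequations}
\end{assumption}

In \citep{li2022}, the vectors $\varphi_{i,j}^t$ and $\psi_{i,j}^t$ are described informally as functions of the $j$-th sample. Precisely, we let them be fixed functions of $d_{i,j}$, the messages and auxiliary coins of earlier rounds, client $i$'s own current auxiliary coins, and the earlier indicators $X_{i,j}^0,\dots,X_{i,j}^{t-1}$ of the same sample. In particular, the messages of different clients in one round are independent given the past.

This covers all the estimators of \citep{li2022}. For GD and SGD, $\varphi_{i,j}^t=\nabla f_{i,j}(\vx^t)$ and $\psi_{i,j}^t=\bm0$. For SVRG and SAGA, $\psi_{i,j}^t=\nabla f_{i,j}(\vw)$ and $\varphi_{i,j}^t=\nabla f_{i,j}(\vx^t)-\psi_{i,j}^t$, where $\vw$ is a stored iterate. It is selected by auxiliary coins in SVRG and by the sample's own earlier indicators in SAGA.

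\paragraph{Privacy, utility and communication.} Put
\[
\bar G^2:=G_A^2/4+G_B^2,\qquad \Lambda:=\max\{\log(1/\delta),\,\epsilon/2\},\qquad c:=2^{17},\qquad c':=2^{10}.
\]
We exclude the trivial case $\bar G=0$.

\begin{theorem}[Privacy]\label{thm:privacy}
Under Assumption~\ref{ass:est}, let $\delta\in(0,1)$ and $0<\epsilon\le c'b^2T/m^2$. Then Algorithm~\ref{alg:soteria} is $(\epsilon,\delta)$-LDP whenever
\begin{equation}\label{eq:sigma}
\sigma_p^2\ge c\,\frac{\bar G^2T\Lambda}{m^2\epsilon^2}.
\end{equation}
\end{theorem}

\begin{theorem}[Utility and communication]\label{thm:utility}
Let Assumptions~\ref{ass:smooth} and \ref{ass:est} hold, and let each $\gC_i^t$ be an $\omega$-compression operator. Take any $\beta>0$, put $\alpha=\frac{3\beta C_1}{2(1+\omega)\theta L^2}$ and $\gamma=\sqrt{\frac{1+2\omega}{2(1+\omega)^3}}$, and suppose that
\begin{equation}\label{eq:eta}
\eta\le\min\left\{\frac1{(1+2\alpha C_4+4\beta(1+\omega)+2\alpha C_3/\eta^2)L},\ \frac{\sqrt{\beta n}}{\sqrt{1+2\alpha C_4+4\beta(1+\omega)}\,(1+\omega)L}\right\}.
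\end{equation}
Define $\Phi_0:=f(\vx^0)-f^*+\alpha L\Delta^0+\frac\beta{Ln}\sum_{i=1}^n\ns{\nabla f_i(\vx^0)-\vs_i^0}$. Then for all $T$ and $\sigma_p$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\ns{\nabla f(\vx^t)}\le\frac{2\Phi_0}{\eta T}+\frac{3\beta}{(1+\omega)L\eta}\big(C_2+d\sigma_p^2\big).
\end{equation}
In particular, take equality in \eqref{eq:sigma}, so that the algorithm is $(\epsilon,\delta)$-LDP in the range of Theorem~\ref{thm:privacy}. With
\begin{equation}\label{eq:T}
T=\max\left\{\frac{m\epsilon\sqrt{2(1+\omega)L\Phi_0}}{\sqrt{3\beta cd\bar G^2\Lambda}},\ \frac{C_2m^2\epsilon^2}{cd\bar G^2\Lambda}\right\}
\end{equation}
communication rounds, we have
\begin{equation}\label{eq:final}
\frac1T\sum_{t=0}^{T-1}\E\ns{\nabla f(\vx^t)}\le\max\left\{\frac{3\sqrt{6c\Phi_0\beta d\bar G^2\Lambda}}{\eta m\epsilon\sqrt{(1+\omega)L}},\ \frac{9\beta C_2}{(1+\omega)L\eta}\right\}.
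\end{equation}
\end{theorem}

As in \citep{li2022}, \eqref{eq:T} is treated as an integer. Rounding up a value that is at least $1$ costs at most a factor $2$ in \eqref{eq:final}. Any upper bound on $\Phi_0$ may be used in its place.

\paragraph{Relation to the original statement.}
For $\epsilon\le2\log(1/\delta)$ we have $\Lambda=\log(1/\delta)$, and these are Theorems 2 and 3 of \citep{li2022}, where $c$ and $c'$ are unspecified and $\sqrt{\Phi_0}$ is absorbed in $O(\cdot)$. The bounds \eqref{eq:main} and \eqref{eq:final} hold with any positive numbers in place of $c$ and $\Lambda$, so the original utility claims are recovered for all $\epsilon$ and $\delta$. For any $J\ge1$, Theorem~\ref{thm:privacy} also gives the original privacy claim for $\epsilon\le2J\log(1/\delta)$, with constant $Jc$. No absolute constant works for all $\epsilon$.

\begin{proposition}[The correction is necessary]\label{prop:necessary}
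Let $\delta\le1/2$ and $\epsilon\ge2$, and fix the inputs of Algorithm~\ref{alg:soteria}. Suppose it is $(\epsilon,\delta)$-LDP on every instance of Assumptions~\ref{ass:smooth} and \ref{ass:est} with $n=m=b=d=L=G_A=1$ and $\omega=G_B=0$. Then $\sigma_p^2\ge T/(4\epsilon)$.
\end{proposition}

On these instances the original variance is $cT\log(1/\delta)/(4\epsilon^2)$. Whatever $c$ and $c'$ are, this is too small once $\epsilon>\max\{2,c\log(1/\delta)\}$, although the hypothesis $\epsilon<c'T$ holds for large $T$. When $\Lambda=\epsilon/2$, \eqref{eq:sigma} matches the lower bound up to a constant.

\section{Conclusion}

The unified guarantee for \soteriafl follows from two elementary estimates, one on the privacy loss of a round and one on the total squared norm of the messages. The utility bound keeps its original constants. The privacy constants are explicit but large, since we chose them to shorten the proof. Numerical accountants such as \citep{mironov2019,birrell2024} remain the appropriate way to calibrate noise in practice.

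\appendix
\section*{\Large Appendix}

Appendices~\ref{app:privacy} and \ref{app:utility} prove Theorems~\ref{thm:privacy} and \ref{thm:utility}. Each states one lemma, deduces the theorem, and then proves the lemma. Appendix~\ref{app:necessary} proves Proposition~\ref{prop:necessary}, which the theorems do not use.

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

Let $p_{\vu,\va}$ denote the density of $\vu+X\va+\vz$, where $X\sim\mathrm{Bernoulli}(q)$ and $\vz\sim\gN(\bm0,\bm I)$ are independent. After rescaling, this is the law of one sample's contribution to a round together with the noise.

\begin{lemma}[Privacy of one round]\label{lem:moment}
Let $\lambda\ge1$ and $\rho>0$ satisfy $\lambda\rho^2\le1/16$. If $p$ and $p'$ are finite mixtures of densities $p_{\vu,\va}$ with $\n{\vu}\le q\rho$ and $\n{\va}\le\rho$, then
\[
\int p\,(p/p')^\lambda\le\exp\big(2^{13}\lambda^2q^2\rho^2\big).
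\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Set $\lambda:=2\Lambda/\epsilon\ge1$ and $\rho^2:=4\epsilon^2/(cq^2T\Lambda)$. Then $\lambda\rho^2=8\epsilon/(cq^2T)\le1/16$, and \eqref{eq:sigma} gives $G_A/(b\sigma_p)\le\rho$ and $G_B/(m\sigma_p)\le q\rho$.

Suppose that the two datasets differ at $d_{i,j}$. Fix all random variables other than $(X_{i,j}^t,\vxi_i^t)_{t<T}$. It is enough to prove the privacy inequality conditionally on them, since we can average afterwards. Put
\[
\vy_t:=\frac{\psi_{i,j}^t}{m\sigma_p}+X_{i,j}^t\frac{\varphi_{i,j}^t}{b\sigma_p}+\frac{\vxi_i^t}{\sigma_p}.
\]
The shifts and the contributions of all other samples in round $t$ are now determined by the earlier messages. By induction, the messages up to round $t$ are a function of $\vy_0,\dots,\vy_t$, and it is the same function for both datasets. It therefore suffices to compare the two densities $P,P'$ of $(\vy_0,\dots,\vy_{T-1})$.

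Given $\vy_0,\dots,\vy_{t-1}$ and $X_{i,j}^0,\dots,X_{i,j}^{t-1}$, the vector $\vy_t$ has a density $p_{\vu,\va}$ with $\n{\vu}\le q\rho$ and $\n{\va}\le\rho$. Given only $\vy_0,\dots,\vy_{t-1}$, its density is thus a finite mixture of these, under either dataset. Integrating out $\vy_{T-1},\dots,\vy_0$ in turn with Lemma~\ref{lem:moment}, we obtain
\[
\int P\,(P/P')^\lambda\le\exp\big(2^{13}T\lambda^2q^2\rho^2\big)=e^{\lambda\epsilon/2}.
\]
By Markov's inequality, the set where $P>e^\epsilon P'$ has $P$-probability at most $e^{-\lambda\epsilon/2}=e^{-\Lambda}\le\delta$. Hence $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}

The function $(x,y)\mapsto x^{\lambda+1}y^{-\lambda}$ is jointly convex on $(0,\infty)^2$. Using the product of the two sets of mixture weights, we may therefore assume $p=p_{\vu,\va}$ and $p'=p_{\vu',\va'}$. Let $\vy=\vu+X\va+\vz$ and $Z:=\lambda\log(p(\vy)/p'(\vy))$, so that the integral equals $\E e^Z$. Jensen's inequality gives $\E e^{-Z}\ge(\E[p'(\vy)/p(\vy)])^\lambda=1$. Since $e^Z+e^{-Z}\le2+Z^2e^{|Z|}$, it follows that
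\begin{equation}\label{eq:second}
\E e^Z\le1+\E\big[Z^2e^{|Z|}\big].
\end{equation}

It remains to bound $|Z|$. With $\ell(w):=\log(1-q+qe^w)$, we have
\begin{equation}\label{eq:density}
\log\frac{p_{\vu,\va}(\vy)}{p_{\bm0,\bm0}(\vy)}=\inner{\vu}{\vy-\vu/2}+\ell\big(\inner{\va}{\vy-\vu-\va/2}\big),
\end{equation}
and likewise for $\vu',\va'$. Here $\ell(0)=0$, $\ell'(0)=q$, $0\le\ell'(w)\le qe^{|w|}$ and $\ell''=\ell'(1-\ell')\in[0,1/4]$, so
\begin{equation}\label{eq:ell}
|\ell(w)|\le q|w|e^{|w|}\qquad\text{and}\qquad|\ell(w)|\le q|w|+w^2/8.
\end{equation}
Each of the four inner products in the two copies of \eqref{eq:density} pairs some $\vh\in\{\vu,\va,\vu',\va'\}$ with a vector within distance $4\rho\le1$ of $\vz$. Its absolute value is thus at most $\n{\vh}Y$, where $Y:=1+\max_{\vh}|\inner{\vh}{\vz}|/\n{\vh}$ and $0/0:=0$. For $\zeta\sim\gN(0,1)$,
\[
\E e^{Y^2/5}\le4\,\E e^{(2+2\zeta^2)/5}=4\sqrt5\,e^{2/5}<14.
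\]
Put $\kappa:=4\lambda q\rho$. As $\rho\le1/4$ and $\lambda\rho^2\le1/16$, the two bounds in \eqref{eq:ell} give, respectively,
\[
|Z|\le\kappa Ye^{Y/4}\le6\kappa e^{Y^2/20}\qquad\text{and}\qquad|Z|\le\kappa Y+Y^2/64\le4\kappa^2+Y^2/10.
\]
We used $Y\le4e^{Y/4-1}$ and $Y/2\le5/4+Y^2/20$ on the left, and $\kappa Y\le4\kappa^2+Y^2/16$ on the right. In \eqref{eq:second}, apply the left bound to $Z^2$ and the right bound to $e^{|Z|}$:
\[
\E e^Z\le1+36\kappa^2e^{4\kappa^2}\,\E e^{Y^2/5}\le1+504\kappa^2e^{4\kappa^2}\le e^{512\kappa^2}.
\]
Since $512\kappa^2=2^{13}\lambda^2q^2\rho^2$, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:utility}}\label{app:utility}

Write $k:=1+\omega$ and $\ve_i^t:=\nabla f_i(\vx^t)-\vs_i^t$. The compressor, the noise and the estimator are all unbiased, so $\E_t\vv_i^t=\ve_i^t$. Define
\[
M_t:=\frac1n\sum_{i=1}^n\E\ns{\vv_i^t},\quad S_t:=\frac1n\sum_{i=1}^n\E\ns{\ve_i^t},\quad W_t:=\E\ns{\vx^{t+1}-\vx^t},\quad\Gamma_t:=\E\ns{\nabla f(\vx^t)}.
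\]
Let $M$, $W$ and $\Gamma$ be the corresponding sums over $t=0,\dots,T-1$. The estimators are bounded by \eqref{eq:decomp}, so all these quantities, and $\E\Delta^t$, are finite by induction on $t$.

\begin{lemma}[Size of the messages]\label{lem:message}
For $\gamma$ as in Theorem~\ref{thm:utility} and any $\eta>0$, we have $M\le A\Gamma+HW+R$, where
\[
A:=\frac{3kC_1C_3}\theta,\qquad H:=4k^3L^2+\frac{3kC_1C_4}\theta,\qquad R:=2k^2S_0+\frac{3kC_1\Delta^0}\theta+3kT(C_2+d\sigma_p^2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Given the past, $\vv^t$ has mean $\nabla f(\vx^t)$. By independence of the clients, its variance is at most $n^{-2}\sum_i\E_t\ns{\vv_i^t}$. This gives the first inequality below, and summing the descent inequality for the $L$-smooth function $f$ gives the second:
\begin{equation}\label{eq:basic}
W\le\eta^2(\Gamma+M/n),\qquad\eta\Gamma\le f(\vx^0)-f^*+LW/2.
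\end{equation}
Put $\mu:=\beta/(k^2L)$. Then $\mu A=2\alpha C_3L$ and $\mu H=(4\beta k+2\alpha C_4)L$, so the condition \eqref{eq:eta} says exactly that
\[
\eta^2(L+\mu H)\le\min\{\eta-\mu A,\ \mu n\}.
\]
Hence, by the first inequality in \eqref{eq:basic} and Lemma~\ref{lem:message},
\[
(L+\mu H)W\le(\eta-\mu A)\Gamma+\mu M\le\eta\Gamma+\mu HW+\mu R.
\]
Thus $LW\le\eta\Gamma+\mu R$, and the second inequality in \eqref{eq:basic} yields
\[
\eta\Gamma\le2(f(\vx^0)-f^*)+\mu R=2\Phi_0+\frac{3\beta T}{kL}(C_2+d\sigma_p^2).
\]
This is \eqref{eq:main}.

For the last claim, write $d\sigma_p^2=\nu T$ with $\nu:=cd\bar G^2\Lambda/(m^2\epsilon^2)$. Then \eqref{eq:T} reads $T=\max\{\sqrt{2kL\Phi_0/(3\beta\nu)},\,C_2/\nu\}$, so each of the three terms on the right of \eqref{eq:main} is at most $3\beta\nu T/(kL\eta)$. Three times this quantity is the right side of \eqref{eq:final}. The privacy claim is Theorem~\ref{thm:privacy}.
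\end{proof}

\subsection{Proof of Lemma~\ref{lem:message}}

Let $N_t:=C_1\E\Delta^t+C_2+d\sigma_p^2$. The input to $\gC_i^t$ has conditional mean $\ve_i^t$, so Definition~\ref{def:comp} and \eqref{eq:var} give
\begin{equation}\label{eq:msg}
M_t\le k(S_t+N_t).
\end{equation}
Let $r:=k\gamma$, so that $r^2=1-\frac1{2k}\in[\frac12,1)$. Apply Young's inequality $\ns{\va+\vb}\le r^{-2}\ns{\va}+2k\ns{\vb}$ to
\[
\ve_i^{t+1}=(\ve_i^t-\gamma\vv_i^t)+\big(\nabla f_i(\vx^{t+1})-\nabla f_i(\vx^t)\big).
\]
Using $\E_t\vv_i^t=\ve_i^t$ and smoothness, we get
\[
S_{t+1}\le\frac{1-2\gamma}{r^2}S_t+\frac{M_t}{k^2}+2kL^2W_t,
\qquad\text{where}\qquad
\frac{1-2\gamma}{r^2}=1-\frac{4r-1}{2kr^2}\le1-\frac3{2k},
\]
because $4r-1-3r^2=(3r-1)(1-r)\ge0$. Now use \eqref{eq:msg} as a \emph{lower} bound on $S_t$ in the term $-\frac3{2k}S_t$, and multiply by $2k^2$:
\[
M_t\le2k^2(S_t-S_{t+1})+3kN_t+4k^3L^2W_t.
\]
Summing over $t<T$ gives $M\le2k^2S_0+3k\sum_{t<T}N_t+4k^3L^2W$. Summing \eqref{eq:Delta} in the same way gives $\theta\sum_{t<T}\E\Delta^t\le\Delta^0+C_3\Gamma+C_4W$. Substituting this into $\sum_{t<T}N_t$ proves the lemma. \qed

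\section{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}

Let the single sample be a sign, with loss $\pm K\sin(x/K)$ for some $K\ge1$, and use the exact gradient as the estimator. These losses are bounded, and both assumptions hold with the stated parameters and $C_1=\dots=C_4=0$. Since there is no compression, the transcript reveals
\[
\sum_{t<T}(\vs_1^t+\vv_1^t)=\sum_{t<T}\big(\pm\cos(\vx^t/K)+\vxi_1^t\big).
\]
For fixed noise the iterates are bounded uniformly in $K$. As $K\to\infty$, this sum therefore converges almost surely to $\pm T+\sum_{t<T}\vxi_1^t$, which has law $\gN(\pm T,T\sigma_p^2)$. The probabilities that it is positive under the two datasets tend to $1-\tau$ and $\tau$, where $\tau\le\exp(-T/(2\sigma_p^2))$. Privacy forces $1-\tau\le e^\epsilon\tau+\delta$, and so
\[
\exp\Big(\frac T{2\sigma_p^2}\Big)\le\frac1\tau\le\frac{1+e^\epsilon}{1-\delta}\le4e^\epsilon\le e^{2\epsilon}.
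\]
This gives $\sigma_p^2\ge T/(4\epsilon)$. \qed

\end{document}
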